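# The Innovation Exposes the Decoys: Limits of Additive Masking for Remote State Estimation Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the acknowledgment-free secrecy code of Kennedy, Ford, Quevedo and Dressler, the state of a linear Gaussian plant is replaced, at secret i.i.d. times, by its innovation plus a pre-arranged mask. We ask what the best mask achieves against the optimal eavesdropper. The mask may be any process independent of the plant, the schedule and the channels. For marginally stable and unstable plants, an explicit test recovers the recent intercepted schedule with high probability, for every mask and even when almost all packets are decoys. No mask gives perfect secrecy for a marginally stable plant, and we find the exact limit of the largest attainable eavesdropper error.

We then consider unstable plants close to the identity, with at least half the packets decoys and a small probability $r$ of intercepting a state packet. For a fixed decoy proportion, the instability needed for perfect secrecy is of order $r^2$. If the innovation is scaled by $g\le1/3$, then $\log_2\rho(A)\ge(1+o(1))\,ng^2r^3$ suffices in dimension $n$. This constant is sharp when the moduli of the unstable eigenvalues have product at least $\rho(A)^4$.

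## I. INTRODUCTION

A sensor that reports over a wireless link also reports to anyone listening. A common goal is *perfect secrecy*: the expected estimation error stays bounded for the legitimate user and diverges for the eavesdropper. For unstable plants, withholding packets at random achieves this when the user has the better channel [2]. State-secrecy codes need no channel advantage, but they rely on acknowledgments [3].

Kennedy, Ford, Quevedo and Dressler [1] avoid acknowledgments by mixing state packets with decoys according to a secret schedule. A decoy is the one-step innovation plus pre-arranged white noise, so it remains useful to the user. They analyze three prescribed eavesdroppers. The strongest, called smart, is assumed to recognize every decoy. Secrecy against an eavesdropper that learns the encoding is left open. Related schemes with pure-noise decoys are analyzed against an eavesdropper that accepts every packet [4].

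White decoys do not follow the dynamics, and there is an obvious improvement: correlate the mask so that the decoys trace false trajectories. An independent copy of the plant cannot be told from the original if both occupy equally many slots. This is why filtering under arbitrary corruptions requires fewer than half the packets to be corrupted [5]. We therefore ask whether some mask hides the schedule from an eavesdropper that knows the design.

The obstacle is the payload. Each decoy carries an innovation of the true trajectory, while no state packet carries an innovation of a false one. We show that no additive mask removes this asymmetry.

The closest positive results need other assumptions. Lin et al. [6] identify hidden packet losses for unstable plants when the loss model is known. Regression tolerates a majority of oblivious outliers [7], but that concerns a static parameter and a known design. Our use of correlation to expose a simulated trajectory recalls dynamic watermarking [8], although here the tester holds no secret and injects no signal. The underlying principle is analogous to non-symmetrizability of arbitrarily varying channels [9]. Our impossibility results concern the packet format of [1], and not keyed codes in general, such as [10].

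*Summary of contributions:*

1. We give a schedule decoder that works for every independent mask and every positive proportion of state packets.
2. For every marginally stable plant, we show that the largest attainable eavesdropper error converges to the smart eavesdropper's error.
3. For plants near the identity with sparse interception, we prove a quadratic secrecy threshold at fixed decoy proportion. As a consequence of the construction, weakly unstable scalar plants admit perfect secrecy even when the eavesdropper's lossy channel is the better one.
4. For attenuated innovations in the same regime, we prove a cubic law. Its constant is sharp for integrators with large initial uncertainty, and for unstable plants under an eigenvalue condition.

Section II poses the problem and Section III gives the decoder. Section IV treats the optimal eavesdropper and Section V designs masks. Section VI revisits the microgrid of [1], and Section VII concludes.

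## II. REMOTE STATE ESTIMATION WITH AN OPTIMAL EAVESDROPPER

### A. System Dynamics

The plant is
$$x_k=Ax_{k-1}+w_k,\qquad x_k\in\mathbb R^n,$$
where $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_k\sim\mathcal N(0,Q)$ are independent, with $\Sigma_0,Q\succ0$. Our $w_k$ is $w_{k-1}$ in [1]. The spectral radius $\rho=\rho(A)$ is at least one. We call the plant marginally stable if $\rho=1$, allowing Jordan blocks. Write $Q_l=\sum_{i=0}^{l-1}A^iQ(A^i)^{\mathsf T}$.

### B. Encoding and Channel Model

The sensor sends $z_0=x_0$ and, for $k\ge1$,
$$z_k=\begin{cases}x_k,&\nu_k=0,\\ g\,(x_k-Ax_{k-1})+\chi_k,&\nu_k=1.\end{cases}\tag{1}$$
The gain $g>0$ is fixed. The schedule is i.i.d. with $\mathbb P(\nu_k=0)=\mu_d\in(0,1)$. Independently of the plant and schedule, packets reach the user and the eavesdropper according to i.i.d. indicators $\gamma_k,\gamma_k^e$ with means $\mu,\mu_e>0$.

A *mask* is any process $\chi$ independent of the plant, the schedule and the channels jointly. It need not be white, Gaussian or stationary. The code of [1] has $g=1$ and a particular white Gaussian mask.

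The user knows $\nu$ and $\chi$. Its expected error therefore does not depend on $g$ or the mask, and is bounded if
$$\rho^2(1-\mu\mu_d)<1\tag{2}$$
[1, Sec. IV]. The intercepted state slots and decoy slots are
$$T=\{t\ge1:\gamma^e_t=1,\ \nu_t=0\},\qquad N=\{t\ge1:\gamma^e_t=1,\ \nu_t=1\}.$$
Each slot lies in $T$ with probability $r=\mu_e\mu_d$.

### C. Minimum Mean Square Error and Secrecy

The eavesdropper knows all distributions and observes $\mathcal I^e_k=\{\gamma^e_t,\gamma^e_tz_t:t\le k\}$. Define
$$J_k(\chi)=E\big|x_k-E[x_k\mid\mathcal I_k^e]\big|^2,\qquad J_k^\star=\sup_\chi J_k(\chi).$$

**Definition 1** ([1], [2]). A mask achieves *perfect secrecy* if the user's expected error is bounded and $J_k(\chi)\to\infty$.

The smart eavesdropper is given $T$ and uses $x^s_k=A^{k-t}x_t$, where $t$ is the last slot of $T\cap[1,k]$. Its limiting error is
$$J^s=\sum_{l\ge0}r(1-r)^l\operatorname{trace}Q_l.\tag{3}$$
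This is finite exactly when $\rho^2(1-r)<1$. It then equals $(1-r)\operatorname{trace}S^e$, where $S^e=(1-r)AS^eA^{\mathsf T}+Q$, as in [1].

## III. RECOVERY OF THE SCHEDULING SEQUENCE

The decoder first separates the packets into tracks, and then decides which track is real.

### A. Separating the Tracks

Fix a window $W=(j,j+H]$, a radius $D>0$, and linear maps $L_j,\dots,L_{j+H}$ with $L_tA=L_{t-1}$. Define the distance between intercepted slots $s,t\in W$ as $|L_sz_s-L_tz_t|$. A *cluster* is a nonempty set of such slots that has diameter at most $2D$ and is more than $6D$ from all the others. For $u\in W$, put
$$G_u=\{t\in W:|L_t\chi_t-L_u\chi_u|\le4D\}.$$
These sets depend only on the mask.

**Lemma III.1.** *Suppose that*

*(a) $\max(1,g)\sum_{t\in W}|L_tw_t|\le D$, and*

*(b) $|L_t\chi_t-L_jx_j|>8D$ for all $t\in W$.*

*Then $T\cap W$ is empty or a cluster, and every other cluster equals $N\cap G_u$ for some $u\in W$.*

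*Proof.* By (a), $L_tz_t$ is within $D$ of $L_jx_j$ for $t\in T$, and within $D$ of $L_t\chi_t$ for $t\in N$. With (b), this gives the first claim.

A cluster containing $u$ consists of all intercepted slots within $2D$ of $u$, so distinct clusters are disjoint. Any other cluster $U$ therefore lies in $N$. For $u\in U$ and $t\in N\cap W$, the quantity $|L_t\chi_t-L_u\chi_u|$ is at most $4D$ if $t\in U$, and exceeds $4D$ otherwise. ∎

### B. Crossing Test

Write $A=aA_0$ with $a\ge1$ and $\rho(A_0)=1$. Choose $v\neq0$ with $v^*A_0=\omega v^*$ and $|\omega|=1$, taking $v$ real if $\omega$ is real. The row vectors $\phi_t=\operatorname{Re}(\omega^{-t}v^*)$ satisfy $\phi_tA=a\phi_{t-1}$. Form clusters with $L_t=a^{-(t-j)}\phi_t$, and put
$$\Delta(s,t)=\phi_tz_t-a^{t-s}\phi_sz_s.$$

Consider slots $s<t<s'<t'$, with $s,s'$ on one track and $t,t'$ on another. Given the mask, $\Delta(s,s')$ and $\Delta(t,t')$ are negatively correlated if the first track is real. They are positively correlated if the second is real.

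To use this, let $H=4\ell b$ and divide $W$ into $b$ blocks, each with four quarters of length $\ell$. A set *covers* a block if it meets every quarter. For disjoint sets $U,U'$, define
$$V(U,U')=\sum\operatorname{sgn}\big[\Delta(s,s')\Delta(t,t')\big].$$
The sum is over blocks covered by both sets. In each, $s,s'$ are the first slots of $U$ in quarters 1 and 3, and $t,t'$ are the first slots of $U'$ in quarters 2 and 4.

Given a bound $K$, a block is *regular* for $U$ if $U$ covers it and $|\Delta(s,t)|\le K$ for all $s<t$ of $U$ in the block. A cluster is *plausible* if at least $3b/4$ blocks are regular for it.

The decoder outputs the plausible cluster $\hat T_j=U$ that satisfies
$$V(U,U')<0<V(U',U)$$
for every other plausible cluster $U'$. There is at most one such cluster. If there is none, the output is empty.

Let $\mathcal F_t$ be the history of the plant, schedule and channels through time $t$.

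**Theorem III.2.** *Fix $A_0,Q,g,r$, and let $\bar a\ge1$ and $\varepsilon>0$. There are decoder parameters, with $H$ as large as desired, and an integer $P$ such that*
$$\mathbb P\big(\hat T_j=T\cap(j,j+H]\ne\emptyset\ \big|\ \chi,\mathcal F_{j-P}\big)\ge1-\varepsilon$$
*for all $a\in[1,\bar a]$, all masks and all $j\ge P$.*

*Proof.* See Appendix A. ∎

The decoder does not use the distribution of the mask. It also does not need state packets to be the majority.

## IV. EAVESDROPPER ESTIMATION PERFORMANCE

Rare decoding errors could still make the expected error diverge. We control them with the standard device of a posterior *replica*. Given $\mathcal I^e_k$, draw a conditionally independent copy of all variables, marked with tildes. Both copies have the original distribution, they produce the same $\mathcal I_k^e$, and
$$J_k(\chi)=\tfrac12E|x_k-\tilde x_k|^2.$$

**Lemma IV.1.** *Suppose there are $C<\infty$, $\theta>2\ln\rho$ and a positive polynomial $p$ such that, for all masks and $1\le m\le k$,*
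$$\mathbb P\big(|x_k-\tilde x_k|>p(m)\rho^m\big)\le Ce^{-\theta m}.\tag{4}$$
*Then $J_k^\star\to J^s<\infty$. The same conclusion holds if (4) is replaced by*
$$\mathbb P\big(T\cap\tilde T\cap(k-m,k]=\emptyset\big)\le Ce^{-\theta m}.\tag{5}$$

*Proof.* See Appendix B. ∎

**Theorem IV.2.** *For every marginally stable plant and all $g,\mu_d,\mu_e$ as in Section II,*
$$\lim_{k\to\infty}J_k^\star=J^s<\infty.$$
*In particular, no mask achieves perfect secrecy. For these fixed parameters, the conclusion persists when $A$ is replaced by $aA$ with $1\le a<a_0$, for some $a_0>1$.*

*Proof.* Apply Theorem III.2 with $\bar a=2$ and $\varepsilon=1/64$. The last $m$ slots contain $q=\lfloor m/(P+H)\rfloor$ disjoint periods, each with $P$ waiting slots followed by a decoding window.

If the decoder succeeds for both replicas in one period, then $T$ and $\tilde T$ intersect there. The event in (5) therefore forces at least $q/2$ failures for one replica. By successive conditioning, this has probability at most $2\cdot2^q\varepsilon^{q/2}=2\cdot4^{-q}$. Lemma IV.1 applies with $a_0=2^{1/(P+H)}$. ∎

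For these plants, the performance that [1] obtains by giving the eavesdropper the schedule is thus attainable without it, against every mask.

## V. MASK DESIGN FOR SECRECY

For an unstable plant, the cost of following the wrong track grows as $\rho^{2k}$. This can outweigh an exponentially small probability of doing so. We quantify the competition in the regime
$$Q=I,\qquad\mu_d\le\tfrac12,\qquad\mu_e<1,\qquad r\le\varepsilon_0,\qquad\|A-I\|\le\varepsilon_0r.\tag{6}$$
The first condition is a choice of coordinates. The last says that the dynamics change the state by a small relative amount between intercepted state packets, as under fast sampling.

Our design is a *twin mask*. It draws one false trajectory on a proportion $\mu_d$ of all slots and fills the other decoys with strong white noise.

### A. Unit Gain

**Theorem V.1.** *There are absolute constants $\varepsilon_0,c_1,C_1>0$ such that the following hold for $g=1$ under (6).*

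*(i) If $\ln\rho\ge C_1nr^2$, then some mask makes $J_k(\chi)$ diverge exponentially. Under (2), it achieves perfect secrecy.*

*(ii) If $\ln\rho\le c_1\mu_d^{10}r^2$, then $J_k^\star\to J^s<\infty$.*

*Proof.* See Appendices D and E. ∎

For fixed $n$ and $\mu_d$, the threshold for $\ln\rho$ is therefore of order $r^2$. Against an eavesdropper that is given the schedule, it is about $r/2$. The square comes from adjacent intercepted slots, where a decoy track is necessarily rougher than a real one.

**Corollary V.2.** *Let $\mu>0$, $\mu_e<1$ and $g=1$. For every scalar plant with $a>1$ sufficiently close to one, some $\mu_d$ and some mask achieve perfect secrecy.*

*Proof.* Take $\mu_d=(\ln a)^{2/3}$. As $a\downarrow1$, conditions (2) and (6) hold, and $r^2=o(\ln a)$. ∎

Perfect secrecy against the smart eavesdropper in [1] requires $\mu_e<\mu$. Corollary V.2 allows the opposite order, yet its conclusion fails at $a=1$ by Theorem IV.2.

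### B. Attenuated Innovations

For $g\le1/3$, the mask can absorb the roughness. The false track, including its payload, can then have *exactly* the distribution of a plant trajectory. Only its correlation with the real track exposes it. Crossings occur at a rate of order $r$, and each has correlation of order $gr$, which suggests an exponent of order $g^2r^3$.

Let $\mathcal M(A)=\prod_i\max(1,|\lambda_i(A)|)$.

**Theorem V.3.** *Fix $n$, $0<g\le1/3$ and $0<\delta<1$. There is $\varepsilon_0>0$ such that the following hold under (6).*

*(i) If $\log_2\rho\ge(1+\delta)ng^2r^3$, then some mask makes $J_k(\chi)$ diverge exponentially. Under (2), it achieves perfect secrecy.*

*(ii) If $\log_2\rho\le(1-\delta)ng^2r^3$ and $\mathcal M(A)\ge\rho^4$, then $J_k^\star\to J^s<\infty$.*

*(iii) Let $A=I$ and $\Sigma_0=\lambda I$. For all sufficiently large $k$, every limit point of $J_k^\star/\operatorname{trace}\Sigma_0$ as $\lambda\to\infty$ lies between*
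$$4^{-(1+\delta)ng^2r^3k}\quad\text{and}\quad4^{-(1-\delta)ng^2r^3k}.$$

*Proof.* See Appendices D and F. ∎

For example, if $A=aI_n$ with $n\ge4$, the threshold is
$$\log_2a\sim ng^2(\mu_e\mu_d)^3.$$
Part (iii) holds in every dimension. Against the best mask, a large initial root mean square uncertainty shrinks by about $ng^2r^3$ bits per slot.

**Remark V.4.** The divergence in this section comes from rare events. By Theorem III.2, at any sufficiently late time the eavesdropper identifies the real track with high probability.

## VI. APPLICATION TO POWER SYSTEMS

The microgrid in [1] is modeled with $A=I_2$, $Q=10^{-5}I_2$ and $\mu=\mu_e=0.6$. In this linear Gaussian model, the user's limiting error is $(1-\mu)\operatorname{trace}Q/(\mu\mu_d)$, and $J^s=(1-r)\operatorname{trace}Q/r$.

By Theorem IV.2, the ratio of $J_k^\star$ to the user's error converges to
$$\frac{1-0.6\mu_d}{0.4}<2.5.$$
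At $\mu_d=0.1$, the two limits are about $3.1\times10^{-4}$ and $1.3\times10^{-4}$. No mask or positive gain improves this long-run ratio. The statement concerns the linear model, and not the nonlinear closed-loop simulation in [1].

## VII. CONCLUSIONS

The innovation that makes a decoy useful to the user also identifies the real trajectory. For marginally stable plants, this rules out perfect secrecy under every independent additive mask. For unstable plants in the regime (6), it leads to quadratic and cubic secrecy laws.

We have not determined the constant in the quadratic law or its true dependence on $\mu_d$. It also remains open whether Theorem V.3(ii) holds without its eigenvalue condition, which for an unstable plant requires $n\ge4$.

## APPENDIX

Constants $c,C>0$ and polynomials $p$ may change from line to line. They never depend on the mask or on $k,m$. We use two standard inequalities.

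- *Bounded differences* [11]. If changing one of $m$ independent arguments changes $f$ by at most $d$, then a deviation of $f$ from its mean by $u$ in a given direction has probability at most $\exp(-2u^2/(md^2))$.
- *Freedman's inequality* [12]. If martingale differences are bounded by $d$ and their conditional variances sum to at most $v$, then their sum exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2v+2du))$.

### A. Schedule Recovery

*Proof of Theorem III.2.* The variables $\bar w_t=\phi_tw_t$ are independent centered Gaussians. Their variances lie in a fixed interval $[q_-,q_+]\subset(0,\infty)$, because $Q\succ0$ and the real and imaginary parts of $v$ are linearly independent when $\omega$ is not real. For $s<t$,
$$\Delta(s,t)=\begin{cases}\sum_{s<i\le t}a^{t-i}\bar w_i,&s,t\in T,\\ g\bar w_t-ga^{t-s}\bar w_s+y(s,t),&s,t\in N,\end{cases}\tag{7}$$
where $y(s,t)=\phi_t\chi_t-a^{t-s}\phi_s\chi_s$.

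Call a block *quiet* if $T$ covers it and $|\bar w_t|\le K_0$ throughout. Choose $\ell$ and then $K_0$ so that this has probability at least $0.9$. Set $K=4\ell\bar a^{4\ell}\max(1,g)K_0$. Quiet blocks are regular for $T$. Except with probability $e^{-b/25}$, at least $3b/4$ blocks are quiet.

Now condition on $\chi,\nu,\gamma^e$, and fix $U'=N\cap G_u$. Call a block *active* if both $T$ and $U'$ cover it and $|y(s,t)|\le2K$ for all $s<t$ of $U'$ in it. This property does not depend on the plant noise. By (7), a quiet block that is regular for $U'$ is active. It therefore suffices to treat sets $U'$ with at least $b/2$ active blocks.

The terms of $V(T,U')$ are independent across blocks. In each term, (7) gives
$$\operatorname{Cov}\big(\Delta(s,s'),\Delta(t,t')\big)=-ga^{s'+t'-2t}\operatorname{Var}\bar w_t<0.$$
In a term of $V(U',T)$, the covariance is instead $ga^{t'-s'}\operatorname{Var}\bar w_{s'}>0$.

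In both cases the factor $X$ from the real track is centered. Write the other factor as $Y=hX+Z$, with $Z$ independent of $X$. Symmetry of $X$ gives
$$E\operatorname{sgn}(XY)=\operatorname{sgn}(h)\,\mathbb P(|Z|<|hX|).$$
Every term thus has a mean of the required sign. In active blocks, the mean and variance of $Z$ are bounded and the variance of $hX$ is bounded below. The mean of the term then has modulus at least some $\eta>0$, uniformly in $a\in[1,\bar a]$. Each of the two sums has the wrong sign, or is zero, with probability at most $e^{-\eta^2b/8}$.

There are at most $H$ sets $U'$. Given $\chi$ and $\mathcal F_{j-P}$, the variable $L_jx_j$ is Gaussian with variance at least $Pq_-$. By Lemma III.1, the conditional failure probability is at most
$$e^{-b/25}+2He^{-\eta^2b/8}+\mathbb P\Big(\max(1,g)\sum_{t\in W}|\bar w_t|>D\Big)+\frac{16DH}{\sqrt{2\pi Pq_-}}.$$
Choose $b$, then $D$, then $P$ sufficiently large. ∎

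### B. From Replica Bounds to the Limiting Error

*Proof of Lemma IV.1.* A common slot $t\in T\cap\tilde T\cap(k-m,k]$ gives $x_t=\tilde x_t$. Except with probability $Ce^{-cm^2}$, all noises of both replicas in this window have norm at most $m$. Then $|x_k-\tilde x_k|\le2m\sum_{i<m}\|A^i\|$. Hence (5) implies (4).

Assume (4), and choose $d>2$ and $q>1$ with $d\ln\rho<\theta/q$. Split $|x_k-\tilde x_k|$ at the levels $p(m)\rho^m$, $m\le k$, taking $p$ increasing. Above the last level, use Hölder's inequality and the Gaussian moments of $x_k$. With a larger polynomial, this gives
$$E|x_k-\tilde x_k|^d\le C+\sum_{m\ge1}p(m)\rho^{dm}e^{-\theta m/q}<\infty,$$
uniformly in $k$ and the mask.

Let $\mathcal G$ be the event that the decoder of Theorem III.2 succeeds on the last $H$ slots, and put $\xi=(x_k-x^s_k)1_{\mathcal G}$. On $\mathcal G\cap\tilde{\mathcal G}$ the two smart estimates agree. Conditional independence gives
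$$\tfrac12E\big[|x_k-\tilde x_k|^2;\mathcal G\cap\tilde{\mathcal G}\big]=E\big[|\xi|^21_{\tilde{\mathcal G}}\big]-E\big|E[\xi\mid\mathcal I_k^e]\big|^2\le J^s.$$
For $k\ge P+H$, the complement contributes at most $C\varepsilon^{1-2/d}$. Hence $\limsup J_k^\star\le J^s$.

Conversely, fix $k$, reveal $T$ to the eavesdropper, and use a white Gaussian mask whose variance tends to infinity. In the limit the decoys carry no information. By the Markov property,
$$J_k^\star\ge\sum_{l<k}r(1-r)^l\operatorname{trace}Q_l.$$
The right side tends to $J^s$, which must be finite because $J_k^\star$ is bounded. ∎

### C. Covariance Between Two Tracks

From now on assume (6), and put
$$\kappa=(2\ln2)\,ng^2r^3.$$
A *gap* of a set of slots is an interval $\alpha=(s,s']$ between consecutive elements. If its length is $l$, its *standardized increment* is $Q_l^{-1/2}(z_{s'}-A^lz_s)$.

For another gap $\alpha'=(t,t']$, of length $l'$, define
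$$\sigma_{\alpha\alpha'}=1\{t'\in\alpha\}-1\{t\in\alpha\}.$$
For gaps of disjoint sets, $\sigma_{\alpha'\alpha}=-\sigma_{\alpha\alpha'}$. The value is nonzero exactly when the endpoints alternate, and we then say that the gaps *cross*.

If $\alpha$ is a gap of $T$ and $\alpha'$ is a gap of a fixed set of decoys, their standardized increments have covariance
$$\Gamma_{\alpha\alpha'}=gQ_l^{-1/2}\Big[A^{s'-t'}1\{t'\in\alpha\}-A^{s'-t}(A^{l'})^{\mathsf T}1\{t\in\alpha\}\Big]Q_{l'}^{-1/2}.$$
Use $\|A^{\pm i}\|\le e^{2\varepsilon_0ri}$ and $\|A^i-I\|\le e^{\varepsilon_0ri}-1$. With an absolute constant $C$, we obtain
$$\|\Gamma_{\alpha\alpha'}\|_F^2\le\frac{ng^2e^{C\varepsilon_0r(l+l')}}{ll'}\times\begin{cases}1,&\text{the gaps cross},\\4\varepsilon_0^2r^2l'^2,&t,t'\in\alpha,\\0,&\text{otherwise.}\end{cases}\tag{8}$$

Fix a small $\tau>0$. A gap is *moderate* if $\tau\le rl\le1/\tau$. Below, $o(\cdot)$ refers to $\varepsilon_0\to0$ with $\tau$ and the other accuracy parameters fixed. On pairs of moderate gaps, let $\Gamma_1$ have blocks $\Gamma_{\alpha\alpha'}$, and let $\Gamma_0$ have blocks $g\sigma_{\alpha\alpha'}I/\sqrt{ll'}$. A moderate gap overlaps at most $2+\tau^{-2}$ moderate gaps of the other set. Hence
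$$\|\Gamma_0\|=O(r),\qquad\|\Gamma_1-\Gamma_0\|=o(r).\tag{9}$$

The constant in $\kappa$ comes from
$$\int_0^\infty\!\!\int_0^\infty\frac{2e^{-u-u'}}{\max(u,u')}\,du\,du'=4\int_0^\infty\frac{e^{-u}-e^{-2u}}{u}\,du=4\ln2.\tag{10}$$

### D. Performance of the Twin Mask

Put $\kappa_+=C_1nr^2$ if $g=1$, and $\kappa_+=(1+\delta/2)\kappa$ if $g\le1/3$. We show that, for $k\ge k_0$,
$$J_k^\star\ge c\,\|A^k\Sigma_0(A^k)^{\mathsf T}\|\,e^{-\kappa_+k}-J^s,\tag{11}$$
where $c$ and $k_0$ do not depend on $\Sigma_0$. Note that $J^s<\infty$ under (6).

*Construction.* The vector $(x_1,x_2-Ax_1,\dots,x_k-Ax_{k-1})$ has covariance at least $I$. Hence
$$\Sigma:=\operatorname{Cov}(x_1,\dots,x_k)\succeq(1+\|A\|)^{-2}I\succeq(4/9)^2I.$$
Draw an independent centered Gaussian vector $(f_1,\dots,f_k)$. Give it covariance $\Sigma$ if $g=1$, and $\Sigma-g^2I$ if $g\le1/3$.

Mark each slot independently with probability $\mu_d/(1-\mu_d)$. Put $\chi_t=f_t$ on marked slots, and use white Gaussian noise elsewhere. As the variance of that noise grows, the rescaled unmarked decoys converge in total variation, jointly with the other variables, to independent noise. Since $k$ is fixed and $J_k^\star$ is a supremum, we may ignore them.

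Let $F$ be the set of marked slots in $N$. Each slot of $[1,k]$ lies independently in $T$, in $F$ or in neither, with probabilities $r,r,1-2r$.

*Gaussian distributions.* For a nonempty set $U$, let $\mathsf D_Uz_U$ consist of its standardized increments, together with its first packet $z_s$ multiplied by $\operatorname{Cov}(x_s)^{-1/2}$. The matrix $\mathsf D_U$ whitens $x_U$, so $\|\mathsf D_U\|\le9/4$. Given $T,F$, the vector $(\mathsf D_Tz_T,\mathsf D_Fz_F)$ has covariance
$$\Xi=\begin{bmatrix}I&\Gamma\\\Gamma^{\mathsf T}&I+\Theta\end{bmatrix},\qquad\|\Gamma\|\le\frac{9g}4.$$
Here $\Theta=0$ if $g\le1/3$, and $\Theta=\mathsf D_F\mathsf D_F^{\mathsf T}$ if $g=1$.

Let $P_*$ be the distribution under which this vector is standard normal. Under $P_*$, the two tracks are samples of independent copies of the plant. We bound the relative entropy $d=\operatorname{KL}(P_*\|\mathcal N(0,\Xi))$.

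A specified crossing or nested pair of gaps occurs with probability at most $r^4(1-r)^{l+l'-4}$. For given lengths, there are at most $2\min(l,l')$ crossing offsets and at most $l$ offsets with $t,t'\in\alpha$. The first packets contribute only a bounded amount to $\|\Gamma\|_F^2$. By (8) and the ergodic theorem, with probability tending to one as $k\to\infty$, the quantity $\|\Gamma\|_F^2/k$ is below any number exceeding
$$ng^2\sum_{l,l'\ge1}r^4(1-r)^{l+l'-4}e^{C\varepsilon_0r(l+l')}\Big[\frac2{\max(l,l')}+4\varepsilon_0^2r^2l'\Big].$$
By (10), this sum is $(2+o(1))\kappa$. The pairs that are not both moderate contribute an arbitrarily small fraction of it when $\tau$ is small.

If $g\le1/3$, the singular values $s_i$ of $\Gamma$ are at most $3/4$. Therefore
$$d=\sum_i\Big[\frac{s_i^2}{1-s_i^2}+\frac12\ln(1-s_i^2)\Big]\le\frac12\|\Gamma\|_F^2+3\sum_is_i^4.$$
Pad $\Gamma_1$ with zeros. The triangle inequality for the Schatten 4-norm gives
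$$\sum_is_i^4\le8\|\Gamma_1\|^2\|\Gamma_1\|_F^2+18\|\Gamma-\Gamma_1\|_F^2.$$
Choose $\tau$ and then $\varepsilon_0$ small. By (9), $d\le(1+\delta/4)\kappa k$ with probability tending to one.

If $g=1$, then $\mathsf D_Ff_F$ is an independent standard normal summand of the second component. The Schur complement in $\Xi$ is thus at least $I$, and the spectrum of $\Xi$ lies in an absolute compact subset of $(0,\infty)$. Hence $d\le C(\|\Gamma\|_F^2+\|\Theta\|_F^2)$.

The matrix $\Theta$ is positive semidefinite and block tridiagonal. So $\|\Theta\|_F^2$ is at most $3n$ times the sum of the squared norms of its diagonal blocks. A gap of length $l$ has a block of norm at most $2e^{C\varepsilon_0rl}/l$, and such gaps occur at rate $r^2(1-r)^{l-1}$. Since $\sum l^{-2}<\infty$, we get $d\le C_1nr^2k/2$ with probability tending to one, for an absolute $C_1$.

*Two-point bound.* Work on the event that $z_0$ is missed, and reveal the unordered pair $\{T,F\}$. Its two assignments are equally likely. Let their packet densities be $p_0,p_1$ and their smart estimates be $m_0,m_1$.

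With probability tending to one, both sets are nonempty and the bound on $d$ holds for both assignments. Under $P_*$, each $\ln(p_*/p_i)$ has variance $O(k)$. For large $k$, Chebyshev's inequality gives
$$\min(p_0,p_1)\ge p_*e^{-\kappa_+k}$$
with $P_*$-probability at least $0.9$.

Under $P_*$, the difference $m_0-m_1$ is Gaussian with covariance at least $2A^k\Sigma_0(A^k)^{\mathsf T}$. Thus $|m_0-m_1|^2\ge c\|A^k\Sigma_0(A^k)^{\mathsf T}\|$ with probability at least $0.9$. Given the revealed pair, every estimator of $x^s_k$ has mean square error at least
$$\frac14\int\min(p_0,p_1)|m_0-m_1|^2\ge c\,\|A^k\Sigma_0(A^k)^{\mathsf T}\|e^{-\kappa_+k}.$$
Now use $|\hat x-x_k^s|^2\le2|\hat x-x_k|^2+2|x_k-x_k^s|^2$ and (3). This proves (11).

The lower bound in Theorem V.3(iii) follows directly. Under the hypotheses of Theorem V.1(i) or V.3(i), we have $2\ln\rho>\kappa_+$, so $J_k^\star$ grows exponentially.

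To obtain a single mask, draw a horizon $k$ with probability proportional to $k^{-2}$, and use a mask attaining at least $J_k^\star/2$ at that horizon. Revealing the draw can only help the eavesdropper. Hence $J_k(\chi)\ge ck^{-2}J_k^\star$ for every $k$. ∎

### E. Converse for Unit Gain

*Proof of Theorem V.1(ii).* We use a cosine statistic to isolate the Gaussian component of smallest variance, an idea used for mixtures by Jin and Cai [13].

Condition on $\chi$. Put $j=k-m$ and $M=\lfloor m/12\rfloor$, and assume $M\ge1$. For $t=j+12,j+24,\dots,j+12M$, let $\Delta_t$ be the first coordinate of $z_t-Az_{t-1}$, and let $\zeta_t=z_{t-1}+A^{\mathsf T}z_t$.

Condition also on $\mathcal F_{t-12}$ and on the schedule and channel at $t-1,t$. If at least one packet is a decoy and $A=I$, the covariance of $(z_{t-1},z_t)$ in each coordinate is one of
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}11&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&1\\1&12\end{bmatrix}.$$
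Each strictly exceeds $0.9I$, and this persists for small $\|A-I\|$. The pair therefore contains an independent $\mathcal N(0,0.9I)$ summand. Its contributions to $\Delta_t$ and $\zeta_t$ are uncorrelated, and the former has variance at least $3/2$.

Choose $\omega$ so that $\beta:=e^{-\omega^2/2}=\mu_d^4/100$. For such a pair and every Borel set $S$,
$$\big|E[\cos(\omega\Delta_t)1\{\zeta_t\in S\}]\big|\le\beta^{3/2}.\tag{12}$$
For two state packets, $E\cos(\omega\Delta_t)=\beta$. Put $h=r^2\beta$, so that $\mu_e^2\beta^{3/2}=h/10$.

Each intercepted pair proposes the position
$$v_t=A^{k-t+1}(I+A^{\mathsf T}A)^{-1}\zeta_t.$$
Setting the noises in $(j,k]$ to zero gives at most $4M$ possible *centers* for these positions, all determined by $\chi$ and $x_j$. A pair of state packets has center $A^mx_j$. Except with probability $Ce^{-cm^2}$, every $v_t$ is within $R=p(m)\rho^m$ of its center, and $x_k$ is within $R$ of $A^mx_j$.

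For a coordinate $i$ and $y\in R\mathbb Z$, define the observable sum
$$Z_i(y)=\sum_{\text{intercepted pairs}}\cos(\omega\Delta_t)\,1\{v_t^{(i)}>y\}.$$
Each term is bounded by one and has conditional second moment at most $\mu_e^2$. By (12) and Freedman's inequality, the following statements each fail with probability at most $2\exp(-ch^2M/\mu_e^2)$:

- For fixed $i,y$, the pairs containing a decoy contribute at most $0.2hM$ in modulus.
- The cosines of all intercepted state pairs sum to at least $0.9hM$.

When the positions are within $R$ of their centers, every grid point gives the same indicators as some grid point within $2R$ of a center's $i$th coordinate. A union bound over $O(nM)$ choices, conditional on $\chi$ and $\mathcal F_j$, therefore suffices.

Consequently, except with probability $Cm\exp(-c\mu_d^{10}r^2m)$, with $c$ absolute, all grid points satisfy
$$Z_i(y)\ge0.7hM\ \text{ if }y<x_k^{(i)}-2R,\qquad Z_i(y)\le0.2hM\ \text{ if }y\ge x_k^{(i)}+2R.$$
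Both replicas have the same $Z_i$. If these bounds hold for both, then $|x_k^{(i)}-\tilde x_k^{(i)}|\le5R$ for every $i$. This gives (4) when $c_1$ is small, and Lemma IV.1 applies. ∎

### F. Converse for Attenuated Innovations

Put $\kappa_-=(1-\delta/2)\kappa$. Fix $\eta$ small in terms of $\delta$, then $\tau$, then $\varepsilon_0$. For subsets of a window $W$ of length $m$, define
$$\Phi(U,U')=\sum_{\alpha,\alpha'}\frac{\sigma_{\alpha\alpha'}^2}{ll'},\qquad\Psi(U')=\sum_{\alpha'}\ \sum_{\tau\le rl\le1/\tau}\frac{2r^2(1-r)^{l-1}}{\max(l,l')},$$
where $\alpha,\alpha'$ range over the moderate gaps of $U,U'$.

Let $\Phi_0=(4\ln2)r^3m$. Call $U$ *balanced* if $|U|\le2rm$ and $\Psi(U)\ge(1-\eta)\Phi_0$. Call disjoint sets *interlaced* if $\Phi(U,U')\ge(1-4\eta)\Phi_0$.

Stack the standardized increments over the moderate gaps of $U,U'$ as $X,Y$, and define
$$\Lambda(U,U')=X^{\mathsf T}\Gamma_0Y+\frac{1+\eta}2\big(|\Gamma_0Y|^2-|\Gamma_0^{\mathsf T}X|^2\big).$$
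Exchanging the sets replaces $\Gamma_0$ by $-\Gamma_0^{\mathsf T}$. Hence $\Lambda(U',U)=-\Lambda(U,U')$.

**Lemma F.1.** *Fix a mask realization and $G\subset W$. Put $U=T\cap W$ and $U'=N\cap G$.*

*(i) Except with probability $Ce^{-cr^2m}$, the set $U$ is balanced, and $U'$ is either unbalanced or interlaced with $U$. Here $c$ depends only on $\eta,\tau$.*

*(ii) Given $\nu,\gamma^e$ and the plant history before $W$, an interlaced pair satisfies $Ee^{-\Lambda(U,U')}\le e^{-\kappa_-m}$.*

*Proof.* (i) We may assume $m$ large. Each gap has $\sigma\ne0$ with at most two gaps of the other set. Adding or deleting one slot therefore changes $\Phi$ or $\Psi$ by at most $6r^2/\tau^2$, even if the sets intersect. By (10), $E\Psi(U)\ge(1-\eta/2)\Phi_0$. Bounded differences shows that $U$ is balanced with the stated probability.

Represent $N$ as $S\setminus T$, where $S$ is independent of $T$ and contains each slot independently with probability $(\mu_e-r)/(1-r)$. Condition on $\hat U=S\cap G$, so that $U'=\hat U\setminus T$.

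If $|\hat U|>4rm$, then $U'$ can be balanced only if $T$ covers half of $\hat U$. This has probability at most $(2\sqrt r)^{|\hat U|}\le e^{-rm}$.

Otherwise, $|\hat U\cap T|\le\eta\tau^2rm/6$ except with probability $2^{4rm}r^{\eta\tau^2rm/6}\le e^{-rm}$. Replacing $U'$ by $\hat U$ then changes $\Phi$ and $\Psi$ by at most $\eta\Phi_0$.

A gap of length $l$ has $2\min(l,l')$ positions in which it contains exactly one endpoint of a given $\alpha'$. Hence $E[\Phi(U,\hat U)\mid\hat U]$ equals $\Psi(\hat U)$, up to a boundary error of at most $4r^2/\tau^2$. Bounded differences gives $\Phi(U,\hat U)\ge\Psi(\hat U)-\eta\Phi_0$, except with probability $e^{-cr^2m}$. Adding the three losses proves (i).

(ii) The vector $X$ is standard normal, and $Y=\Gamma_1^{\mathsf T}X+y$ with $y$ independent of $X$. Condition on $y$, and put
$$h=1+\eta,\quad v=\Gamma_0y,\quad B=\Gamma_0\Gamma_1^{\mathsf T},\quad\Omega=B+B^{\mathsf T}+hB^{\mathsf T}B-h\Gamma_0\Gamma_0^{\mathsf T}.$$
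Then
$$\Lambda=X^{\mathsf T}(I+hB^{\mathsf T})v+\tfrac h2|v|^2+\tfrac12X^{\mathsf T}\Omega X.$$
Gaussian integration gives
$$E[e^{-\Lambda}\mid y]=\det(I+\Omega)^{-1/2}\exp\Big(\tfrac12v^{\mathsf T}\big[(I+hB)(I+\Omega)^{-1}(I+hB^{\mathsf T})-hI\big]v\Big).$$
By (9), $B$ and $\Omega$ have norm $O(r^2)$. The exponential factor is therefore at most one for every $v$, which removes the dependence on the mask.

Also, $\Omega=(1-\eta)\Gamma_0\Gamma_0^{\mathsf T}+o(r^2)$ in norm, and its dimension is at most $nrm/\tau$. Hence
$$\ln\det(I+\Omega)=(1-\eta)ng^2\Phi(U,U')+o(r^3m)\ge2\kappa_-m.\qquad∎$$

*Proof of Theorem V.3(ii).* The case $\rho=1$ is Theorem IV.2, so let $\rho>1$. Choose a surjection $\Pi$ with $\Pi A=A_+\Pi$, where $A_+$ carries exactly the eigenvalues outside the unit circle.

For $0\le i\le3m/4$, put $j_i=k-m+i$ and $W_i=(j_i,k]$. Define clusters in $W_i$ using $L_t=A_+^{-(t-j_i)}\Pi$ and $D=m^2$. These maps are uniformly bounded. Condition (a) of Lemma III.1 thus holds in all the windows, except with probability $Ce^{-cm^2}$.

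Let $\mathcal B_i$ be the event that (b) fails in $W_i$. The Gaussian density of $\Pi x_{j_i}$ is at most $C\mathcal M(A)^{-j_i}$, so
$$\mathbb P(\mathcal B_i\mid\chi)\le p(m)\rho^{-4i}.\tag{13}$$

For both replicas, discard the failure of (a), the event $\mathcal B_{\lfloor3m/4\rfloor}$, and the exceptions in Lemma F.1(i) for every $W_i$ and $G_u$. Their total probability is at most $p(m)(\rho^{-3m}+e^{-cr^2m})$.

Suppose that $T\cap\tilde T\cap W_0=\emptyset$. Let $i$ be the first index for which neither $\mathcal B_i$ nor $\tilde{\mathcal B}_i$ occurs. By exchangeability, at the cost of a factor two, assume that $i=0$ or that $\mathcal B_{i-1}$ occurs.

The sets $U=T\cap W_i$ and $U'=\tilde T\cap W_i$ are balanced, hence nonempty. By Lemma III.1, they are distinct clusters, with $U'=N\cap G_u$ and $U=\tilde N\cap\tilde G_{u'}$ for some $u,u'$. They are therefore interlaced. There are two cases.

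- If $\Lambda(U,U')\le2i\ln\rho$, apply Lemma F.1(ii) and Markov's inequality to the first replica. Given $\chi$, the event $\mathcal B_{i-1}$ depends only on the plant before $W_i$. By (13) and a union bound over $u$, the probability is at most $p(m)\rho^{-4i}\rho^{2i}e^{-\kappa_-(m-i)}$.
- Otherwise $\Lambda(U',U)<-2i\ln\rho$. The same lemma, applied to the second replica, bounds the probability by $m\rho^{-2i}e^{-\kappa_-(m-i)}$.

Since $2\ln\rho<\kappa_-$ and $m-i\ge m/4$, the sum over $i$ is at most
$$p(m)\rho^{-2m}e^{-(\kappa_--2\ln\rho)m/4}.$$
For small $r$, we also have $cr^2>\kappa$. Thus (5) holds with some $\theta>2\ln\rho$, and Lemma IV.1 applies. ∎

*Proof of the upper bound in Theorem V.3(iii).* Use the single window $(0,k]$, with $L_t=I$ and $D=k^2$. As $\lambda\to\infty$, the probability that (b) fails tends to zero uniformly over masks. The preceding argument with $i=0$ gives
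$$\limsup_{\lambda\to\infty}\ \sup_\chi\ \mathbb P\big(T\cap\tilde T\cap(0,k]=\emptyset\big)\le p(k)e^{-\kappa_-k}.$$
Off this event, $|x_k-\tilde x_k|\le\sum_{t\le k}(|w_t|+|\tilde w_t|)$, whose second moment is bounded independently of $\lambda$. On the event, use Hölder's inequality and the Gaussian moments of $x_k$. For each $q>1$,
$$\limsup_{\lambda\to\infty}\frac{J_k^\star}{\operatorname{trace}\Sigma_0}\le C_q\big(p(k)e^{-\kappa_-k}\big)^{1/q}.$$
Take $q$ close to one and $k$ large. ∎
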